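# The Price of Factoring: Matching Upper and Lower Bounds on Adafactor's Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adafactor saves memory by replacing Adam's second-moment matrix with a rank-one estimate built from row and column sums. Whether this replacement costs iterations has remained open. We determine the cost for smooth nonconvex objectives. Consider an $m\times n$ parameter with $m,n\ge5$, regularizer $\lambda$, initial gap $\Delta$, smoothness $L$ and noise variance $\sigma^2$. For small $\varepsilon$, the number of iterations needed to reach an $\varepsilon$-stationary point with constant probability is

$$\Theta\!\left(\kappa\,\frac{\Delta L\sigma^2}{\varepsilon^4}\right),\qquad \kappa=\frac{(\sigma^2+m\lambda)(\sigma^2+n\lambda)}{\lambda(\sigma^2+mn\lambda)},$$

where only absolute constants are hidden. The upper bound needs neither bounded gradients nor light tails, and it has no logarithmic factor. The lower bound holds for every schedule of step sizes, averaging weights and clipping thresholds, even with bounded noise. Hence Adafactor matches SGD exactly when $\lambda\gtrsim\sigma^2/\min\{m,n\}$, and it loses a factor $\sigma^2/\lambda$ when $\lambda$ is small. We also find the tight complexity with exact gradients. It too grows like $1/\lambda$, already for $2\times2$ matrices.

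## 1 Introduction

Adam [9] stores one second-moment estimate per parameter. For an $m\times n$ weight matrix, Adafactor [14] keeps only the $m+n$ row and column sums of these estimates and reconstructs the rest by a rank-one formula. This saving has made it a standard optimizer for large models.

The usual benchmark for such a method is the number of stochastic gradients it needs to find a point with gradient norm at most $\varepsilon$. Under smoothness and bounded variance, SGD needs $O(\Delta L\sigma^2\varepsilon^{-4})$ of them [7], and no method does better in high dimension [1]. Adam also attains the order $\varepsilon^{-4}$, with no additive constant in its denominator [15].

Less is known about Adafactor. The strongest finite-time guarantee that we know assumes sub-Gaussian noise and loses logarithmic factors [8], and we know of no lower bound specific to the method. Its regularizer $\lambda$ has the default value $10^{-30}$ and is treated as a numerical safeguard. This leaves the following question.

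> *Under smoothness and bounded variance alone, how many iterations does Adafactor need, and does factoring the second moment increase that number?*

We answer both parts.

- We prove a logarithm-free $T^{-1/4}$ rate under smoothness and affine variance. The result covers Adafactor's default averaging schedule (Theorem 1).
- We prove a lower bound that matches it in $\varepsilon,\Delta,L,\sigma,\lambda,m$ and $n$ simultaneously (Theorem 2 and Corollary 1).
- We give matching bounds for exact gradients (Theorem 3). As $\lambda\to0$, Adafactor's complexity diverges while that of its unfactored counterpart stays bounded.

**Organization of this paper.** Section 2 fixes the setting and Section 3 reviews earlier guarantees. Section 4 presents the upper bound, Section 5 the lower bounds, and Section 6 the limitations. The appendices contain complete proofs.

## 2 Preliminary

Algorithm 1 is Adafactor with prescribed step sizes. In the notation of [14], $\lambda=\epsilon_1$ and $\alpha_t=1-\hat\beta_{2t}$, with default $\alpha_t=t^{-0.8}$. As in the default method, there is no momentum.

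> **Algorithm 1: Adafactor**
>
> **Input:** $X_1\in\mathbb R^{m\times n}$, regularizer $\lambda>0$, horizon $T$, and deterministic schedules $\eta_t>0$, $d_t\in(0,\infty]$, $\alpha_t\in[0,1]$ with $\alpha_1=1$.
>
> For $t=1,\dots,T$:
>
> 1. Query a stochastic gradient $G_t$ at $X_t$.
> 2. $R_{t,i}=(1-\alpha_t)R_{t-1,i}+\alpha_t\sum_j(G_{t,ij}^2+\lambda)$.
> 3. $C_{t,j}=(1-\alpha_t)C_{t-1,j}+\alpha_t\sum_i(G_{t,ij}^2+\lambda)$.
> 4. $S_t=\sum_iR_{t,i}$, $\;H_{t,ij}=\sqrt{S_t/(R_{t,i}C_{t,j})}$, $\;U_t=H_t\odot G_t$.
> 5. $X_{t+1}=X_t-\eta_tU_t/\max\{1,\|U_t\|/(d_t\sqrt{mn})\}$.
>
> **Output:** $X_\tau$, with $\tau$ independent and uniform on $\{1,\dots,T\}$.

**Notations.** Norms and inner products are Frobenius, $\odot$ is the entrywise product, and $E_{ij}$ is a standard basis matrix. We write $D_t=\nabla f(X_t)$, and $\mathbb E_t$ for expectation given $G_1,\dots,G_{t-1}$. Since $\alpha_1=1$,

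$$R_{t,i}=r_{t,i}+n\lambda,\qquad C_{t,j}=c_{t,j}+m\lambda,\qquad S_t=z_t+mn\lambda,$$

where $r,c,z$ are the same averages formed without $\lambda$, and are zero at $t=0$. In particular $z_t=(1-\alpha_t)z_{t-1}+\alpha_t\|G_t\|^2$. Define

$$\varphi(z)=\frac{(z+m\lambda)(z+n\lambda)}{z+mn\lambda},\qquad \kappa=\frac{\varphi(\sigma^2)}{\lambda}.$$

The function $\varphi$ is increasing and satisfies $\lambda\le\varphi(z)\le z+\lambda$. Because $0\le r_{t,i},c_{t,j}\le z_t$,

$$\frac1{\sqrt{\varphi(z_t)}}\le H_{t,ij}\le\frac{\sqrt{S_t}}{\lambda\sqrt{mn}}.\tag{1}$$

**Assumption 1 (Objective).** The gradient of $f$ is $L$-Lipschitz, and $f(X_1)-f_*\le\Delta$, where $f_*=\inf f$.

**Assumption 2 (Oracle).** $G_t$ is a function of $X_t$ and a fresh random seed, with $\mathbb E_tG_t=D_t$ and $\mathbb E_t\|G_t-D_t\|^2\le\sigma^2$.

**Definition 1 (Iteration complexity).** Fix $\Delta,L,\sigma,\lambda,m,n$. Then $\mathcal C_\varepsilon$ is the least $T$ for which some schedules $(\eta_t,d_t,\alpha_t)$ guarantee $\mathbb P(\|\nabla f(X_\tau)\|\le\varepsilon)\ge1/2$ on every instance satisfying Assumptions 1 and 2.

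The schedules may depend on $\varepsilon$ and on all six parameters.

## 3 Related works: existing bounds do not determine the cost of factoring

Our reference point is the following result. Our proofs do not use it.

**Proposition 1** ([1, Theorem 3]). *If $\varepsilon$ is at most a small constant times $\sqrt{\Delta L}$, then in sufficiently high dimension every randomized first-order method needs $\Omega(\Delta L\sigma^2\varepsilon^{-4})$ queries in the worst case to achieve $\mathbb E\|\nabla f\|\le\varepsilon$.*

One line of work treats unfactored methods. Wang et al. [15] prove an $O(\varepsilon^{-4})$ bound for Adam under Assumptions 1 and 2. It is polynomial in the dimension, but only logarithmic in the reciprocal of the initial accumulator. Analyses of this kind use the fact that each coordinate's denominator dominates that coordinate's own averaged squared gradients.

Factoring destroys this property. The rank-one estimate of the second-moment matrix $\operatorname{diag}(1,s^2)$ has $(2,2)$ entry $s^4/(1+s^2)$. A gradient entry of size $s$ therefore produces an update of size about $1/s$.

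A second line treats Adafactor itself. The closest work is by Hong and Lin [8]. Using a proxy step size, they prove convergence with exact gradients and with sub-Gaussian noise, in the latter case at a rate optimal in $T$ up to logarithms. They interpret this as evidence that factoring does not impede convergence. Gao and Tan [6] study Adafactor as a stochastic approximation scheme under local smoothness and moment conditions.

Theorem 1 removes the tail assumption and the logarithms in $T$. Theorems 2 and 3 show that the exponent of $T$ hides a polynomial cost in $1/\lambda$. This cost is present even when gradients and noise are bounded.

## 4 Convergence of Adafactor under Assumptions 1 and 2

The upper bound allows the noise to grow with the gradient.

**Assumption 3 (Affine variance).** $\mathbb E_tG_t=D_t$ and $\mathbb E_t\|G_t\|^2\le\sigma^2+\omega\|D_t\|^2$, where $\sigma>0$.

For $\sigma>0$, Assumption 2 gives this with $\omega=1$. Call a schedule of positive weights *$K$-regular* if $\alpha_1=1$ and

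$$0\le\frac1{\alpha_{t+1}}-\frac1{\alpha_t}\le1-\frac1K\quad\text{for all }t.$$

**Theorem 1.** *Let Assumptions 1 and 3 hold, let $(\alpha_t)$ be $K$-regular, and fix $\delta\in(0,1)$. Put*

$$\varepsilon_T=\Big(\frac{\kappa\Delta L\sigma^2}{T}\Big)^{1/4},\qquad a_T=\sum_{t=1}^T\alpha_t,\qquad\Gamma^2=\frac{12\Delta L}{\delta},\qquad B=\sigma^2+\omega\Gamma^2.$$

*Suppose that $T$ satisfies*

$$7K^{3/4}\omega\Gamma\varepsilon_T\le\sigma^2,\qquad 5mn\,(B/\sigma^2)^{3/2}a_T\,\varepsilon_T^2\le\Delta L.\tag{2}$$

*Run Algorithm 1 with $d_t=\infty$ and $\eta_t=\eta=\sqrt{\Delta\lambda/(KL\sigma^2T)}$. Then there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\delta$ such that*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\nabla f(X_\tau)\|\big]\le7K^{3/4}\varepsilon_T.$$

### 4.1 Discussion on Theorem 1

**Averaging schedules.** For $\vartheta\in(1/2,1)$, the schedule $\alpha_t=t^{-\vartheta}$ is $(1-\vartheta)^{-1}$-regular and has $a_T\varepsilon_T^2\to0$. So (2) holds for all large $T$. This includes the default $\vartheta=0.8$. The schedule $\alpha_t=2/(t+1)$ is $2$-regular and has $a_T\le2\ln(T+1)$.

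**Step sizes.** Since $\Delta$ and $L$ are only upper bounds, either may be enlarged. Every step size of the form $\eta=\text{const}/\sqrt T$ therefore gives the rate $T^{-1/4}$.

**Dependence over $\lambda$.** If $mn\lambda\le\sigma^2$, then $\kappa=\Theta(\sigma^2/\lambda)$ for every shape. In general,

$$1+\frac{\sigma^2}{\lambda\min\{m,n\}}\le\kappa\le\Big(1+\frac{\sigma^2}{\lambda\min\{m,n\}}\Big)^2.\tag{3}$$

### 4.2 Proof sketch of Theorem 1

We use a predictable surrogate step size, as in Ward et al. [17], and stop the process when the objective becomes large, as in Li et al. [12]. Two further techniques are due to Wang et al. [15, 16]: charging the surrogate error to a nearly telescoping function, and bounding the normalizer through the quantity being estimated. The estimates needed to apply them to a factored preconditioner are new.

**Challenge I: The updates are unbounded.** A large gradient in one row increases $S_t$, and with it the step size in every other row.

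**Solution to Challenge I.** We bound $1/(R_iC_j)$ by a combination of $1/R_i^2$ and $1/C_j^2$. These terms telescope against bounded potentials, even after weighting by $z_t$. On every path this gives $\sum_t\|U_t\|^2\le(3K/\lambda)\sum_t\|G_t\|^2$ (Lemma 2). The potentials are bounded, so no logarithm appears.

**Challenge II: The current sample enters both numerator and denominator.** An entry of $H_t$ may rise or fall in response to $G_t$, and only two moments of $G_t$ are available.

**Solution to Challenge II.** We compare $H_t$ with the preconditioner obtained by setting $G_t=0$. Its increase and its decrease are charged to separate telescoping sums (Lemma 3).

**Challenge III: Descent controls only a weighted gradient norm.** The weights depend on past gradients.

**Solution to Challenge III.** We bound the average weight in terms of the average gradient norm itself. Cauchy–Schwarz then gives a linear inequality for that average, which (2) allows us to solve.

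## 5 Gap-closing lower bounds on the iteration complexity of Adafactor

**Theorem 2.** *There is an absolute constant $c_*>0$ with the following property. Let $m,n\ge5$, $\varepsilon^2\le c_*\min\{\sigma^2,\Delta L\}$ and $T\le c_*\kappa\Delta L\sigma^2/\varepsilon^4$. For any schedules $(\eta_t,d_t,\alpha_t)$, there is an instance satisfying Assumptions 1 and 2 on which*

$$\mathbb P\Big(\min_{t\le T}\|\nabla f(X_t)\|\ge2\varepsilon\Big)\ge\frac34.$$

*The instance has bounded gradient, and $\|G_t-D_t\|\le\sigma$ always.*

The oracle keeps every row and column sum of squares constant. This freezes the preconditioner, with a small value on one entry and a large value on a separate block. The first entry carries the gradient $2\varepsilon$ and descends slowly. In the block, noise that depends on position drives the iterate up a tilted periodic profile, which cancels that descent. Steps too large for this mechanism are cancelled by bumps placed between consecutive iterates. Only very small steps make progress.

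**Corollary 1.** *Let $m,n\ge5$, and suppose that*

$$mn\Big(1+\frac{\Delta L}{\sigma^2}\Big)^2\ln\Big(e+\frac{\kappa\Delta L\sigma^2}{\varepsilon^4}\Big)\frac{\varepsilon^2}{\Delta L}$$

*is below a sufficiently small absolute constant. Then $\mathcal C_\varepsilon=\Theta(\kappa\Delta L\sigma^2/\varepsilon^4)$, with absolute implied constants.*

*Proof.* The hypothesis implies $\varepsilon^2\le c_*\min\{\sigma^2,\Delta L\}$, so Theorem 2 gives the lower bound. For the upper bound, apply Theorem 1 with $\omega=1$, $\delta=1/4$, $\alpha_t=2/(t+1)$ and $T=\lceil48^4\kappa\Delta L\sigma^2/\varepsilon^4\rceil$. Here $\Gamma^2=48\Delta L$ and $\varepsilon_T\le\varepsilon/48$, so the hypothesis implies (2). By Markov's inequality, the failure probability is at most $1/4+7\cdot2^{3/4}/48<1/2$. ∎

The admissible range of $\varepsilon$ depends on $\lambda$ only through a logarithm. By (3), Adafactor attains the order $\Delta L\sigma^2/\varepsilon^4$ of Proposition 1 if and only if $\lambda=\Omega(\sigma^2/\min\{m,n\})$.

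The cost of factoring persists without noise.

**Theorem 3.** *Let $\sigma=0$, $m,n\ge2$ and $\varepsilon^2\le\Delta L/5$. Put*

$$\kappa_0=\sqrt{\Big(1+\frac{\varepsilon^2}{m\lambda}\Big)\Big(1+\frac{\varepsilon^2}{n\lambda}\Big)}.$$

*Then*

$$\frac{\kappa_0\Delta L}{338\,\varepsilon^2}\le\mathcal C_\varepsilon\le\Big\lceil\frac{8\kappa_0\Delta L}{\varepsilon^2}\Big\rceil.$$

**Comparison with unfactored second moments.** Theorem 3 requires $\Omega(\Delta L/(\lambda\sqrt{mn}))$ iterations even at constant accuracy. If Algorithm 1 stores the full second-moment matrix, then $O(mn\Delta L/\varepsilon^2)$ iterations suffice for every $\lambda>0$ (Remark 1 in Appendix E). The divergence as $\lambda\to0$ is therefore caused by factoring.

**Comparison with update clipping.** Clipping was introduced in [14] to control oversized updates. Both lower bounds allow arbitrary thresholds. Clipping changes only the length of an update, and in our noiseless example the update is nearly orthogonal to the gradient when $\lambda$ is small.

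## 6 Limitations

**Form of the upper bound.** Theorem 1 excludes an event of probability $\delta$, and its minimum horizon is polynomial in $1/\delta$ and $mn$. It is not an unconditional bound in expectation. It uses a constant step size and no clipping.

**Variants of the algorithm.** We treat a single parameter matrix. Theorems 1 and 2 do not cover momentum, or step sizes scaled by the parameter norm. The lower bound of Theorem 3 extends to both (Remark 2).

**Worst-case nature.** The hard instances depend on the schedules, and the constant in Theorem 2 is very small and not optimized. The instances have rows and columns of very different scales. We do not claim that typical training problems share this feature.

## Appendix A: Other related works

Adaptive methods under affine variance are studied in [5, 16]. SM3 [13] and Shampoo, recently analyzed in [11], also use row and column statistics. Neither has Adafactor's growing numerator $S_t$.

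Fitting a smooth function to a prescribed sequence of iterates is a classical way to prove lower bounds [3]. Drori and Shamir [4] prove $\varepsilon^{-4}$ lower bounds specific to SGD. That position-dependent noise can move a particle against a load is known in physics as the Büttiker–Landauer effect [2, 10]. Appendix D proves the discrete version that we need.

## Appendix B: Auxiliary lemmas

In this appendix the weights are $K$-regular, and all statements hold pathwise for every $N\ge1$. Let $P_{t,ij}=(R_{t,i}C_{t,j})^{-1/2}$, so that $H_t=\sqrt{S_t}P_t$.

A tilde denotes the value that a quantity would take at time $t$ if $G_t$ were zero. For example, $\tilde z_t=(1-\alpha_t)z_{t-1}$. These quantities are determined before $G_t$ is drawn, and they also satisfy (1).

**Lemma 1.** *If $w_t\ge0$, $w_{t+1}\ge(1-\alpha_{t+1})w_t$ and $0\le p_t\le\bar p$, then*

$$\sum_{t=1}^Nw_t\big(p_t-(1-\alpha_t)p_{t-1}\big)\le\bar p\Big(w_N+2\sum_{t<N}\alpha_{t+1}w_t\Big).$$

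*Proof.* The coefficient of $p_0$ is zero and that of $p_N$ is $w_N$. For $1\le t<N$, the coefficient of $p_t$ is

$$w_t-(1-\alpha_{t+1})w_{t+1}\le\big(1-(1-\alpha_{t+1})^2\big)w_t\le2\alpha_{t+1}w_t.\qquad∎$$

**Lemma 2.** *Let $V=\sum_{t\le N}\|G_t\|^2$. Then $\sum_{t\le N}\tilde z_t\le KV$ and $\sum_{t\le N}\|U_t\|^2\le3KV/\lambda$.*

*Proof.* Summing $\|G_t\|^2=(z_t-(1-\alpha_t)z_{t-1})/\alpha_t$ gives

$$V=\frac{z_N}{\alpha_N}+\sum_{t<N}\Big(1+\frac1{\alpha_t}-\frac1{\alpha_{t+1}}\Big)z_t\ge\frac1K\Big(\frac{z_N}{\alpha_N}+\sum_{t<N}z_t\Big).\tag{4}$$

Since $\tilde z_t\le z_{t-1}$, the first claim follows.

Next write $S_t=mn\lambda+z_t$. Use $R_{t,i}C_{t,j}\ge mn\lambda^2$ on the first part and AM–GM on the second:

$$\|U_t\|^2\le\frac{\|G_t\|^2}\lambda+\frac{n}{2m}\sum_i\frac{z_t\sum_jG_{t,ij}^2}{R_{t,i}^2}+\frac m{2n}\sum_j\frac{z_t\sum_iG_{t,ij}^2}{C_{t,j}^2}.\tag{5}$$

The function $p(r)=1/(n\lambda)-1/(r+n\lambda)$ is concave, vanishes at zero, and takes values in $[0,1/(n\lambda)]$. Hence

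$$\frac{\alpha_t\sum_jG_{t,ij}^2}{R_{t,i}^2}=(r_{t,i}-\tilde r_{t,i})\,p'(r_{t,i})\le p(r_{t,i})-p(\tilde r_{t,i})\le p(r_{t,i})-(1-\alpha_t)p(r_{t-1,i}).$$

Since $\alpha_t$ is nonincreasing, Lemma 1 applies with $w_t=z_t/\alpha_t$. Together with (4), it gives

$$\sum_{t\le N}\frac{z_t\sum_jG_{t,ij}^2}{R_{t,i}^2}\le\frac1{n\lambda}\Big(\frac{z_N}{\alpha_N}+2\sum_{t<N}z_t\Big)\le\frac{2KV}{n\lambda}.$$

The $m$ rows thus contribute at most $KV/\lambda$ to the sum of (5). By symmetry, so do the columns. The total is at most $(1+2K)V/\lambda\le3KV/\lambda$. ∎

**Lemma 3.** *Define*

$$\Xi_t=\frac{\sqrt{S_t}-\sqrt{\tilde S_t}}{2\lambda}+\sqrt{S_t}\sum_{i,j}(\tilde P_{t,ij}-P_{t,ij})\ge0,\qquad Q=\sqrt{S_N}+2\sum_{t<N}\alpha_{t+1}\sqrt{S_t}.$$

*Then*

$$\sum_{i,j}\frac{(H_{t,ij}-\tilde H_{t,ij})^2G_{t,ij}^2}{\tilde H_{t,ij}}\le\|G_t\|^2\,\Xi_t,\qquad\sum_{t\le N}\Xi_t\le\frac{3\sqrt{mn}}{2\lambda}\,Q.$$

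*Proof.* For the first claim, drop the index $t$. We have

$$H_{ij}-\tilde H_{ij}=(\sqrt S-\sqrt{\tilde S})P_{ij}-\sqrt{\tilde S}(\tilde P_{ij}-P_{ij}).$$

This is a difference of two nonnegative terms, so its square is at most the sum of their squares. The second term contributes

$$\frac{\tilde S(\tilde P_{ij}-P_{ij})^2G_{ij}^2}{\sqrt{\tilde S}\,\tilde P_{ij}}\le\|G\|^2\sqrt S\,(\tilde P_{ij}-P_{ij}).$$

For the first term we use three facts.

- $\sqrt S-\sqrt{\tilde S}\le\sqrt\alpha\,\|G\|$.
- Both $R_i-\tilde R_i$ and $C_j-\tilde C_j$ are at least $\alpha G_{ij}^2$. By Cauchy–Schwarz, $P_{ij}^{-1}\ge\tilde P_{ij}^{-1}+\alpha G_{ij}^2$. By AM–GM, $\sqrt\alpha\,|G_{ij}|P_{ij}\le\frac12\tilde P_{ij}^{1/2}$.
- $\tilde S\ge\max\{\tilde R_i,\tilde C_j\}\ge\tilde P_{ij}^{-1}$.

Together with $P_{ij}\le\tilde P_{ij}$, they give

$$\frac{(\sqrt S-\sqrt{\tilde S})^2P_{ij}^2G_{ij}^2}{\sqrt{\tilde S}\,\tilde P_{ij}}\le\frac12(\sqrt S-\sqrt{\tilde S})\,\|G\|\,|G_{ij}|\,\tilde P_{ij}.$$

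Summing, with $\sum_{i,j}|G_{ij}|\le\sqrt{mn}\|G\|$ and $\tilde P_{ij}\le\bar P:=1/(\lambda\sqrt{mn})$, proves the first claim.

For the second claim, note that $\sqrt{S_t}\ge\sqrt{\tilde S_t}\ge(1-\alpha_t)\sqrt{S_{t-1}}$. Thus $\sum_{t\le N}(\sqrt{S_t}-\sqrt{\tilde S_t})\le Q$.

For $r,c\ge0$, the map $x\mapsto((xr+n\lambda)(xc+m\lambda))^{-1/2}$ is log-convex on $[0,1]$, hence convex. Therefore $\tilde P_{t,ij}\le(1-\alpha_t)P_{t-1,ij}+\alpha_t\bar P$. With $p_t=\bar P-P_{t,ij}$, this reads

$$\tilde P_{t,ij}-P_{t,ij}\le p_t-(1-\alpha_t)p_{t-1}.$$

Lemma 1 with $w_t=\sqrt{S_t}$ bounds the contribution of each entry by $\bar PQ$. Hence $\sum_{t\le N}\Xi_t\le(\frac12+\sqrt{mn})Q/\lambda$. ∎

## Appendix C: Proof of Theorem 1

**Step 1: Stopping.** Let $N$ be the largest $t\le T$ such that $f(X_s)-f_*\le6\Delta/\delta$ for all $s\le t$, and let $\mathcal E=\{N=T\}$. The event $\{t\le N\}$ is determined before $G_t$ is drawn. On this event, $\|D_t\|^2\le2L(f(X_t)-f_*)\le\Gamma^2$, so $\mathbb E_t\|G_t\|^2\le B$. With (1) and Lemma 2, this makes all expectations below finite.

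Define

$$\mathcal D=\frac1T\,\mathbb E\sum_{t\le N}\|D_t\|,\qquad u=\frac{\omega\Gamma\mathcal D}{\sigma^2},\qquad A_t=\sum_{i,j}\tilde H_{t,ij}D_{t,ij}^2.$$

Assumption 3 gives

$$\mathbb E\sum_{t\le N}\|G_t\|^2\le T\sigma^2(1+u).\tag{6}$$

**Step 2: Descent.** Unbiasedness gives $\mathbb E_t\langle D_t,\tilde H_t\odot G_t\rangle=A_t$. On $\{t\le N\}$, Lemma 3 and two applications of Cauchy–Schwarz give

$$\mathbb E_t\big|\langle D_t,(H_t-\tilde H_t)\odot G_t\rangle\big|\le\sqrt{A_t}\;\mathbb E_t\big[\|G_t\|\sqrt{\Xi_t}\big]\le\sqrt{A_tB\,\mathbb E_t\Xi_t}\le\frac{A_t}2+\frac B2\mathbb E_t\Xi_t.$$

Sum the smoothness inequality $f(X_{t+1})\le f(X_t)-\eta\langle D_t,U_t\rangle+\frac{L\eta^2}2\|U_t\|^2$ over $t\le N$ and take expectations:

$$\mathbb E[f(X_{N+1})-f_*]+\frac\eta2\mathbb E\sum_{t\le N}A_t\le\Delta+\frac{\eta B}2\mathbb E\sum_{t\le N}\Xi_t+\frac{L\eta^2}2\mathbb E\sum_{t\le N}\|U_t\|^2.\tag{7}$$

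By Lemma 2, (6) and the choice of $\eta$, the last term is at most $\frac32\Delta(1+u)$.

**Step 3: The surrogate error.** Each $z_t$ is a deterministic convex combination of $\|G_1\|^2,\dots,\|G_t\|^2$, so $\mathbb E[z_t\mathbf 1_{t\le N}]\le B$. Also $z_N\le\sum_{t\le N}\alpha_t\|G_t\|^2$, so $\mathbb Ez_N\le a_TB$. Since $a_T\ge1$, Jensen's inequality gives

$$\mathbb EQ\le3a_T\sqrt{mn\lambda+B}.$$

Both $n(\sigma^2+m\lambda)$ and $m(\sigma^2+n\lambda)$ are at least $\sigma^2+mn\lambda$. Hence $\sigma^2+mn\lambda\le mn\kappa\lambda$, and so $mn\lambda+B\le(B/\sigma^2)\,mn\kappa\lambda$. Moreover, $\eta=\varepsilon_T^2\sqrt\lambda/(\sqrt{K\kappa}\,L\sigma^2)$. Lemma 3 and (2) now give

$$\frac{\eta B}2\mathbb E\sum_{t\le N}\Xi_t\le\frac94\,mn\Big(\frac B{\sigma^2}\Big)^{3/2}\frac{a_T\varepsilon_T^2}L\le\frac\Delta2.$$

Thus (7) becomes

$$\mathbb E[f(X_{N+1})-f_*]+\frac\eta2\mathbb E\sum_{t\le N}A_t\le3\Delta(1+u).\tag{8}$$

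**Step 4: Removing the weights.** By (1), $\|D_t\|^2\le A_t\sqrt{\varphi(\tilde z_t)}$. The function $\varphi$ is increasing, and $\varphi(xz)\le x^2\varphi(z)$ for $x\ge1$. Therefore $\sqrt{\varphi(z)}\le\sqrt{\kappa\lambda}\,(1+z/\sigma^2)$. Lemma 2 and (6) give

$$\mathbb E\sum_{t\le N}\sqrt{\varphi(\tilde z_t)}\le2K(1+u)T\sqrt{\kappa\lambda}.$$

By Cauchy–Schwarz and (8),

$$\mathcal D^2\le\frac1{T^2}\cdot\frac{6\Delta(1+u)}\eta\cdot2K(1+u)T\sqrt{\kappa\lambda}=12K^{3/2}\varepsilon_T^2(1+u)^2.$$

So $\mathcal D\le\frac72K^{3/4}\varepsilon_T(1+u)$. The first condition in (2) turns this into $u\le(1+u)/2$. Hence $u\le1$ and $\mathcal D\le7K^{3/4}\varepsilon_T$.

Finally, $\mathbb E[\mathbf 1_{\mathcal E}\|D_\tau\|]\le\mathcal D$. If $N<T$, then $f(X_{N+1})-f_*>6\Delta/\delta$. By (8) and Markov's inequality, this has probability at most $\delta$. ∎

## Appendix D: Proof of Theorem 2

We take $X_1=0$. The constant $c_*$ is chosen small enough for the finitely many requirements below.

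### D.1 Freezing the preconditioner

Let $m'=3\lfloor(m-2)/3\rfloor\ge m/3$, and define $n'\ge n/3$ in the same way. Consider the block with rows $3,\dots,m'+2$ and columns $3,\dots,n'+2$. For $k=0,1,2$, let $J_k$ equal $\sqrt{3/(m'n')}$ on the cells of this block with $i+j\equiv k\pmod3$, and zero elsewhere. These matrices have unit norm and disjoint supports.

Set $\nu^2=\min\{\sigma^2/4,\,mn\lambda\}$. Our stochastic gradients will have the form

$$G=2\varepsilon E_{11}\pm\frac\sigma2(E_{12}+E_{21})+g_0J_0+g_1J_1+g_2J_2,\qquad g_0^2+g_1^2+g_2^2=\nu^2.\tag{9}$$

All such matrices have the same row and column sums of squares. In the block these are $\nu^2/m'$ and $\nu^2/n'$. As long as all gradients have the form (9), $H_t$ is therefore one fixed matrix, whatever the weights $\alpha_t$.

This matrix has a constant value $h$ on the block. Write $\varrho h$ for its $(1,1)$ entry. The norm $\|U_t\|$ is also a fixed number, so

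$$\gamma_t=\frac{\eta_th}{\max\{1,\|U_t\|/(d_t\sqrt{mn})\}}>0$$

is deterministic and does not depend on $g_0,g_1,g_2$. Step $t$ subtracts $2\varepsilon\varrho\gamma_t$ from $X_{11}$, and $\gamma_tg_k$ from $\langle J_k,X\rangle$.

In the block, $R_i\le4n\lambda$ and $C_j\le4m\lambda$. Also $R_1\ge(\sigma^2+n\lambda)/4$ and $C_1\ge(\sigma^2+m\lambda)/4$. Hence

$$\varrho^2\le\frac{256\,mn\lambda^2}{(\sigma^2+m\lambda)(\sigma^2+n\lambda)}=\frac{256\,mn\lambda}{\kappa(\sigma^2+mn\lambda)}.$$

Since $\min\{1,mn\lambda/\sigma^2\}\le4\nu^2/\sigma^2$, these two expressions give

$$\varrho\le\frac{64\nu^2}{\sigma^2},\qquad\varrho^2\le\frac{2^{10}\nu^2}{\kappa\sigma^2}.\tag{10}$$

Define

$$s=8\varepsilon\sqrt\varrho,\qquad w=\frac{2^{24}s}L,\qquad\mu_t=\frac{\gamma_ts}w,\qquad\mu_*=\frac{64s^2}{\nu^2}.$$

By (10), $s\le64\varepsilon\nu/\sigma$. Thus $s\le32\varepsilon$, and $s\le\nu/20$ when $c_*$ is small.

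Call step $t$ *large* if $\mu_t>2^{-14}$, *medium* if $\mu_*\le\mu_t\le2^{-14}$, and *small* otherwise.

### D.2 The objective before truncation

Let $|\theta|_{\mathbb Z}$ be the distance from $\theta$ to the nearest integer, and put

$$b(\theta)=16|\theta|_{\mathbb Z}-3,\qquad\Psi(\theta)=\int_0^\theta b.$$

The function $b$ is $16$-Lipschitz, has mean $1$ over a period, and takes values in $[-3,5]$. It is at most $-1$ when $|\theta|_{\mathbb Z}\le1/8$.

Next let $v_1=0$ and $v_{t+1}=v_t-\mu_tw/4$. For each large step $t\le T$, let $\Lambda_t$ be the symmetric tent function of height $64s$ supported on $[v_{t+1},v_t]$. Its integral is $8\mu_tsw$, and its slope has magnitude $512s/(\mu_tw)\le L/2$. Define $\chi$ by

$$\chi(0)=0,\qquad\chi'=\frac s4-\sum_{t\text{ large}}\Lambda_t.$$

The tents have disjoint interiors. So $\chi'$ is $L/2$-Lipschitz, $|\chi'|\le64s$, and $\chi'(v_t)=s/4$ for every $t$. Set

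$$F(X)=2\varepsilon X_{11}+sw\,\Psi\big(\langle J_0,X\rangle/w\big)+\chi\big(\langle J_1,X\rangle\big).$$

The three directions are orthonormal. Hence $F$ is $L/2$-smooth, $F(0)=0$, and $\sup\|\nabla F\|=O(\varepsilon)$ with an absolute constant.

### D.3 The oracle

Suppose that $\langle J_1,X\rangle=v_t$ for some $t\le T$. The $v_t$ are distinct, so $X$ determines $t$. Let $\theta=\langle J_0,X\rangle/w$, and let $\xi,\zeta$ be independent uniform signs. The oracle returns (9), with sign $\zeta$ on $E_{12}+E_{21}$ and

$$g_0=sb(\theta)+\frac{4s\xi}{\sqrt{\mu_t}}\mathbf 1\{t\text{ medium},\ |\theta|_{\mathbb Z}>\tfrac18\},\qquad g_1=\frac s4,\qquad g_2=\zeta\sqrt{\nu^2-g_0^2-g_1^2}.$$

The random term in $g_0$ has magnitude at most $4s/\sqrt{\mu_*}=\nu/2$. Thus $|g_0|\le3\nu/4$, and the square root is real. The mean of $G$ is $\nabla F(X)$, and

$$\|G-\nabla F(X)\|^2\le\frac{\sigma^2}2+\frac{\nu^2}4+\nu^2\le\sigma^2.$$

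Run Algorithm 1 on $F$ with this oracle. Since $\gamma_ts/4=\mu_tw/4$, induction gives $\langle J_1,X_t\rangle=v_t$. So the oracle is defined at every query, and Section D.1 applies.

### D.4 The objective barely decreases

**Lemma 4.** *With probability at least $3/4$, this run satisfies $F(X_t)\ge-sw(405+8\mu_*T)$ for all $t\le T$.*

*Proof.* Write $\theta_t=\langle J_0,X_t\rangle/w$. In step $t$, the term $2\varepsilon X_{11}$ decreases by $4\varepsilon^2\varrho\gamma_t=\mu_tsw/16$. The linear part of $\chi$ decreases by the same amount. In a large step, the tent adds $8\mu_tsw$. Therefore

$$\frac{F(X_t)}{sw}=\Psi(\theta_t)+\sum_{k<t}\Big(8\mu_k\mathbf 1\{k\text{ large}\}-\frac{\mu_k}8\Big).$$

Let $q$ be the continuous $1$-periodic function that rises linearly from $1/2$ to $3/2$ on $[1/16,15/16]$ and falls linearly back on $[15/16,17/16]$. Let $W(\theta)=\int_0^\theta q$. Both $b$ and $q$ have mean $1$, and $|b-q|\le5$, so $|\Psi-W|\le5$. It follows that

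$$\frac{F(X_t)}{sw}\ge-5+\sum_{k<t}Y_k,\qquad Y_k=W(\theta_{k+1})-W(\theta_k)-\frac{\mu_k}8+8\mu_k\mathbf 1\{k\text{ large}\}.\tag{11}$$

*Small and large steps.* Here $\theta_{k+1}=\theta_k-\mu_kb(\theta_k)$, so $W$ decreases by at most $\frac{15}2\mu_k$. Thus $Y_k\ge0$ for large steps, and $Y_k\ge-8\mu_*$ for small steps.

*Medium steps.* If $|\theta_k|_{\mathbb Z}\le1/8$, then $\theta$ increases by at least $\mu_k$, so $W$ increases by at least $\mu_k/2$. Otherwise,

$$\theta_{k+1}-\theta_k=-\mu_kb(\theta_k)-4\xi\sqrt{\mu_k},$$

which has magnitude below $1/16$. Both points then lie in one interval on which $W$ is quadratic with $W''=8/7$. Hence

$$\mathbb E_k[W(\theta_{k+1})-W(\theta_k)]\ge-\frac{15}2\mu_k+\frac47\cdot16\mu_k\ge\frac{\mu_k}2.$$

In both cases $\mathbb E_kY_k\ge3\mu_k/8$, and

$$|Y_k|\le\tfrac32(5\mu_k+4\sqrt{\mu_k})+\tfrac18\mu_k\le7\sqrt{\mu_k}.$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, we get

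$$\mathbb E_ke^{-Y_k/200}\le1-\frac{3\mu_k}{1600}+\frac{49\mu_k}{40000}\le1.$$

So $\exp\big(-\frac1{200}\sum_{k<t,\ k\text{ medium}}Y_k\big)$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, the sum over medium steps ever falls below $-400$ with probability at most $e^{-2}<1/4$. Substituting the three cases into (11) proves the lemma. ∎

### D.5 Truncation

By $s\le32\varepsilon$ and (10),

$$sw\le\frac{2^{34}\varepsilon^2}L,\qquad8\mu_*sw=\frac{2^{45}\varrho^2\varepsilon^4}{L\nu^2}\le\frac{2^{55}\varepsilon^4}{\kappa L\sigma^2}.$$

For small $c_*$, the event in Lemma 4 therefore implies $F(X_t)\ge-\Delta/2$ for all $t\le T$.

Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(x)=\min\{1,\max\{0,2+2x/\Delta\}\}$, and let $f=\Phi\circ F$. Then $f(0)-f_*\le3\Delta/4$. The gradient $\nabla f=\Phi'(F)\nabla F$ is bounded, and its Lipschitz constant is at most

$$\frac L2+\frac2\Delta\sup\|\nabla F\|^2\le L$$

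when $c_*$ is small. Moreover, $\nabla f=\nabla F$ wherever $F\ge-\Delta/2$.

For $f$, use the oracle of Section D.3 at points with $F(X)\ge-\Delta/2$ and $\langle J_1,X\rangle\in\{v_1,\dots,v_T\}$. Return the exact gradient elsewhere. This instance satisfies Assumptions 1 and 2, with noise bounded by $\sigma$.

Couple the runs on $f$ and $F$ through the same signs. On the event in Lemma 4 they coincide up to time $T$, and the $(1,1)$ entry of $\nabla f(X_t)$ equals $2\varepsilon$ for every $t\le T$. ∎

## Appendix E: Proof of Theorem 3

Let $s=\varepsilon/\sqrt{\kappa_0}$. Then $s^2\le\min\{\varepsilon^2,\lambda\sqrt{mn}\}$.

**Lower bound.** Fix any schedules and any $T\le\Delta L/(338s^2)$. Let $J$ be the unit-norm matrix that is constant and positive on rows $2,\dots,m$ and columns $2,\dots,n$, and zero elsewhere. Put $D=2\varepsilon E_{11}+sJ$, and run Algorithm 1 from $X_1=0$ with $G_t=D$ at every step.

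The preconditioner is fixed. Call its value $h$ on the block and $\varrho h$ at $(1,1)$. In the block, $R_i=n\lambda+s^2/(m-1)\le3n\lambda$, and likewise $C_j\le3m\lambda$. Also $\sqrt{R_1C_1}\ge\kappa_0\lambda\sqrt{mn}$. Hence $\varrho\le3/\kappa_0$.

Every update is parallel to the unit matrix $Z$ in the direction of $2\varepsilon\varrho E_{11}+sJ$. So $X_t=y_tZ$ for some real numbers $y_t$. The slope along this line is

$$0<a:=\langle D,Z\rangle\le\frac{4\varepsilon^2\varrho+s^2}s\le13s.$$

Define $\psi$ by $\psi(0)=0$ and $\psi'(y)=\max\{0,\,a-L\min_{t\le T}|y-y_t|\}$. Let

$$f(X)=\psi(\langle Z,X\rangle)+\langle D-aZ,X\rangle+\frac L2\big\|X-\langle Z,X\rangle Z\big\|^2.$$

The first term depends only on the component of $X$ along $Z$, and the other two only on the orthogonal component. So $f$ is $L$-smooth. Since $\nabla f(y_tZ)=D$ for all $t\le T$, the run on $f$ is the run above. All its gradients have norm at least $2\varepsilon$.

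The function $\psi'$ is nonnegative, with integral at most $Ta^2/L$. Also $\|D-aZ\|^2\le\|D\|^2\le5\varepsilon^2$. Therefore

$$f(0)-f_*\le\frac{169\,Ts^2}L+\frac{5\varepsilon^2}{2L}\le\Delta.$$

**Upper bound.** Take $\alpha_t=1$, so that $z_t=\|D_t\|^2$. We have both $\langle D_t,U_t\rangle\ge z_t\min_{i,j}H_{t,ij}$ and $\langle D_t,U_t\rangle\ge\|U_t\|^2/\max_{i,j}H_{t,ij}$. Multiplying these and using (1) gives, for $D_t\ne0$,

$$\frac{\langle D_t,U_t\rangle^2}{\|U_t\|^2}\ge\frac{z_t\lambda\sqrt{mn}}{\sqrt{(z_t+m\lambda)(z_t+n\lambda)}}.$$

The right side increases with $z_t$ and equals $s^2$ at $z_t=\varepsilon^2$. Also $\|U_t\|^2\ge z_t/\varphi(z_t)\ge z_t/(z_t+\lambda)$.

Set $\ell=s/(2L)$, and choose $d_t$ and $\eta_t$ so that

$$d_t\sqrt{mn}=\frac{\varepsilon}{\sqrt{\varepsilon^2+\lambda}},\qquad\eta_td_t\sqrt{mn}=\ell.$$

Every step then has length at most $\ell$ and has nonpositive inner product with $D_t$. When $\|D_t\|>\varepsilon$, the length is exactly $\ell$ and the inner product is at most $-s\ell$.

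Let $M$ be the number of $t\le T$ with $\|D_t\|>\varepsilon$. Smoothness gives $s\ell M\le\Delta+TL\ell^2/2$, that is,

$$\frac MT\le\frac{2\Delta L}{s^2T}+\frac14.$$

This is at most $1/2$ once $T\ge8\Delta L/s^2$. ∎

**Remark 1.** With unfactored second moments and $\alpha_t=1$, the update is $U_{ij}=D_{ij}/\sqrt{D_{ij}^2+\lambda}$. Writing $z=\|D\|^2$, we have

$$\langle D,U\rangle\ge\frac z{\sqrt{z+\lambda}},\qquad\frac z{z+\lambda}\le\|U\|^2\le\frac{mn\,z}{z+\lambda}.$$

Thus $\langle D,U\rangle^2/\|U\|^2\ge z/(mn)$. The same upper-bound argument, with $s=\varepsilon/\sqrt{mn}$, gives $\lceil8mn\Delta L/\varepsilon^2\rceil$ iterations for every $\lambda>0$.

**Remark 2.** The lower bound uses only that the method is deterministic, sees only gradients, and stays on the line $\mathbb RZ$ when it starts at zero and every gradient equals $D$. It therefore also holds with zero-initialized momentum, decoupled weight decay, and step sizes scaled by the parameter norm.
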